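\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newcommand{\md}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}_\theta}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\pid}{\pi_{\mathrm{data}}}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\vm}{v_{\max}}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\hspace{-3pt}}
\newcommand{\A}[1]{\textup{\textbf{A\ref{#1}}}}

\title{A Short Proof of the Non-asymptotic Error Bound for\\
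Diffusion Annealed Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Kullback--Leibler error bound of Cordero-Encinar, Akyildiz and Duncan for diffusion annealed Langevin Monte Carlo (DALMC). The delicate step is to control how the score changes within one time step. We replace it by an elementary inequality between two arbitrary laws with Lipschitz scores, obtained by adding the same Gaussian noise to both and integrating by parts. The original theorem admits two classes of schedules. For the class containing every admissible schedule that starts at the base distribution, we obtain the bound as stated. For the other class we show that the stated bound is false, and we prove it with one additive logarithmic term of optimal order. The same argument gives the iteration complexity for heavy-tailed diffusion paths.
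\end{abstract}

\section{Introduction}

Score-based generative models produce samples by following a path of distributions from noise to data, using learnt approximations of the scores along the way. One of the earliest such methods runs Langevin dynamics towards a gradually changing target \citep{song2019}. When the targets are the laws $\mu_t$ of
\begin{equation}\label{eq:path}
X_t=\sqrt{\lambda_t}\,X+\sqrt{1-\lambda_t}\,Z,\qquad t\in[0,T],
\end{equation}
with data $X\sim\pid$ and independent noise $Z\sim\nu$, the Euler--Maruyama discretisation of these dynamics is called diffusion annealed Langevin Monte Carlo (DALMC).

The main theorem of \citet[Theorem~3.4]{cad2025} bounds the Kullback--Leibler (KL) error of DALMC on path space, for Gaussian $\nu$, Lipschitz scores and data with a finite second moment. Following \citet{guo2025}, its proof applies Girsanov's theorem to the algorithm and a reference diffusion with the correct marginals. The difficulty is that the algorithm freezes the score in time as well as in space, whereas only spatial regularity is assumed.

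The original proof deals with this by writing each law on the path as a rescaled Gaussian convolution of a later one, and importing a pointwise perturbation estimate for scores \citep[Lemma~C.12]{lee2022}. This route calls for a step-size restriction, for moments of the score at one time under the law at another, and for the ratio of consecutive values of $\lambda$ to be close to one. The last requirement fails on the first step when $\lambda_0=0$. We show that all of this can be avoided: for Lipschitz scores, closeness of two laws in transport distance already gives the required closeness of their scores.

\paragraph{Contributions}
\begin{itemize}
\item We prove, in a few lines, a comparison inequality for the scores of two unrelated laws (Lemma~\ref{lem:key}). It gives a KL bound with explicit constants for any base distribution and any step sizes (Proposition~\ref{prop:general}).
\item We deduce the main theorem of \citet{cad2025}, including its dependence on $\int_0^TL_t^2\,\md t$, and its complexity estimate (Theorem~\ref{thm:main} and Corollary~\ref{cor:steps}). We quote only Girsanov's theorem and the existence of processes with prescribed marginals, on which the original argument also rests. The remaining estimates follow from one integration by parts formula and the Cauchy--Schwarz inequality.
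\item Under one of the two alternative conditions on the schedule, our bound has an extra logarithmic term. A Gaussian example shows that this term is necessary, so the original statement must be corrected in that case (Proposition~\ref{prop:lower}).
\end{itemize}

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:gauss} and~\ref{sec:heavy} treat Gaussian and heavy-tailed paths, and Section~\ref{sec:related} compares the argument with earlier ones. Complete proofs are in the appendices.

\paragraph{Notation}
We call a law $p$ on $\R^d$ \emph{regular} if it has a finite second moment and a positive $C^1$ density whose score $s_p=\nabla\log p$ is Lipschitz. Its Fisher information is $\FI(p)=\E_p\|s_p\|^2$. A dot denotes a time derivative, and $\log_+x=\max\{\log x,0\}$. As in the proofs of \citet{cad2025}, the constants hidden by $\lesssim$ and $\mathcal O$ may depend on the horizon $T$, the noise scale $\sigma$ and the schedule constant $C_\lambda$. They do not depend on $d$, $\pid$, $\kappa$ or $M$.

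\section{Sampling along Diffusion Paths}\label{sec:setting}

\subsection{Diffusion Paths and their Velocity}

Let $\nu$ be centred with a finite second moment. Let the schedule $\lambda:[0,T]\to[0,1]$ be non-decreasing and absolutely continuous, with $\lambda_T=1$. Then $a_t=\sqrt{\lambda_t}$ and $b_t=\sqrt{1-\lambda_t}$ are also monotone and absolutely continuous. As for stochastic interpolants \citep{albergo2023}, we attach to \eqref{eq:path} the velocity field
\[
v_t(x)=\E\big[\dot a_tX+\dot b_tZ\,\big|\,X_t=x\big].
\]
Differentiating $\E\varphi(X_t)$ for $\varphi\in C_c^\infty(\R^d)$ gives the continuity equation $\partial_t\mu_t=-\dv(\mu_tv_t)$ in the sense of distributions. We write
\[
\Act=\int_0^T\|v_t\|_{L^2(\mu_t)}^2\,\md t,\qquad
\vm=\operatorname*{ess\,sup}_{t\in[0,T]}\|v_t\|_{L^2(\mu_t)}
\]
for the action and the maximal speed of this field.

\subsection{The Algorithm and the Reference Process}

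Fix $\kappa\in(0,1)$ and slow the path down by setting $\hat\mu_t=\mu_{\kappa t}$. Take a grid $0=t_0<\dots<t_M=T/\kappa$ with steps $h_l=t_{l+1}-t_l$. Put $h=\max_lh_l$, and $t_-=t_l$ for $t\in[t_l,t_{l+1})$. Given a score estimate $s_\theta$, the DALMC iterates are the values at the grid points of the solution of
\begin{equation}\label{eq:alg}
\md Y_t=s_\theta(Y_{t_-},t_-)\,\md t+\sqrt2\,\md B_t,\qquad Y_0\sim\hat\mu_0 .
\end{equation}
Let $\QQ$ be the path measure of \eqref{eq:alg} and $q_\theta$ the law of its endpoint. The reference measure $\PP$ is the law of a solution of
\begin{equation}\label{eq:ref}
\md Y_t=(\nabla\log\hat\mu_t+\kappa v_{\kappa t})(Y_t)\,\md t+\sqrt2\,\md B_t,
\qquad Y_t\sim\hat\mu_t\ \text{ for all }t\in[0,T/\kappa].
\end{equation}
Its existence is recalled in Appendix~\ref{app:background}. Our proofs use only the continuity equation and upper bounds on $\|v_t\|_{L^2(\mu_t)}$. They therefore apply unchanged to the velocity field of least norm, which is the one chosen by \citet{cad2025}.

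\subsection{Assumptions}

The following are the assumptions A1, A2, A3 and A6 of \citet{cad2025}.

\begin{assumption}\label{a:score}
The score error satisfies $\sum_{l=0}^{M-1}h_l\,\E_{\hat\mu_{t_l}}\|\nabla\log\hat\mu_{t_l}-s_\theta(\cdot,t_l)\|^2\le\esc^2$.
\end{assumption}

\begin{assumption}\label{a:moment}
The moment $M_2=\E\|X\|^2$ is finite.
\end{assumption}

\begin{assumption}\label{a:lip}
Each score $\nabla\log\mu_t$ is $L_t$-Lipschitz, and $\Lm=\sup_{t\in[0,T]}L_t$ is finite.
\end{assumption}

\begin{assumption}\label{a:schedule}
One of the following two inequalities holds almost everywhere on $[0,T]$:
\[
\textup{(i)}\quad\dot\lambda_t\le C_\lambda\lambda_t,
\qquad\qquad
\textup{(ii)}\quad\dot\lambda_t\le C_\lambda\sqrt{\lambda_t(1-\lambda_t)} .
\]
\end{assumption}

Condition (i) forces $\lambda_0\ge e^{-C_\lambda T}$, so every admissible schedule with $\lambda_0=0$ falls under (ii). Under \A{a:moment} and \A{a:lip}, all the laws $\mu_t$ are regular.

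\section{Gaussian Diffusion Paths}\label{sec:gauss}

In this section $\nu=\mathcal N(0,\sigma^2I)$, although Lemma~\ref{lem:key} and Proposition~\ref{prop:general} do not use this. We set
\[
\Lambda=\log_+(\sigma^2\Lm)\ \text{ under \A{a:schedule}(i)},
\qquad\qquad
\Lambda=0\ \text{ under \A{a:schedule}(ii)}.
\]

\subsection{Analysis of the Path}

\paragraph{Scores of nearby laws.}
Our main tool says that the score of $p$, evaluated at a noisy point, is a good estimate of the score of any nearby law $q$.

\begin{lemma}\label{lem:key}
Let $p$ and $q$ be regular, and let $s_p$ be $L$-Lipschitz. Let $U\sim p$ and $V\sim q$ satisfy $\E\|U-V\|^2\le w^2$. For any $h>0$ and $\eta\sim\mathcal N(0,hI)$ independent of $(U,V)$,
\[
\E\|s_p(V+\eta)-s_q(V)\|^2\le\FI(q)-\FI(p)+\frac{w^2}{h^2}+L^2\big(w^2+2dh+dh^2L\big).
\]
\end{lemma}

The proof, in Appendix~\ref{app:key}, expands the square and moves the derivative in the cross term onto the noise $\eta$, which is common to both laws. We apply the lemma to laws at most one step apart. Then $w/h$ is at most the average speed of the slowed path over that step, so $w^2/h^2$ is paid for by the action.

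\paragraph{Fisher information of $(\mu_t)_t$.}
Exchanging $p$ and $q$ in Lemma~\ref{lem:key} bounds the difference of Fisher informations, and this suffices for the complexity estimates. To retain the finer quantity $\int_0^TL_t^2\,\md t$, we use instead that the Fisher information of a Gaussian path cannot decrease quickly.

\begin{lemma}\label{lem:fisher}
Under \A{a:moment} and \A{a:lip}, for $0\le u\le t\le T$,
\[
\FI(\mu_u)-\FI(\mu_t)\le(\lambda_t-\lambda_u)\,L_tM_2/\sigma^2 .
\]
\end{lemma}

This combines the Blachman--Stam and Cram\'er--Rao inequalities. Both are derived in the course of the proof; see Appendices~\ref{app:background} and~\ref{app:fisher}.

\paragraph{Action of $(\mu_t)_t$.}
The condition on the schedule enters only through the next lemma, proved in Appendix~\ref{app:action}.

\begin{lemma}\label{lem:action}
Under \A{a:moment}--\A{a:schedule}, we have $\Act\lesssim M_2+d+d\Lambda$ and $\vm^2\lesssim M_2+d+d\Lm$.
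\end{lemma}

\subsection{Analysis of the Algorithm}

Girsanov's theorem and Lemma~\ref{lem:key} give the following bound, proved in Appendix~\ref{app:general}.

\begin{proposition}\label{prop:general}
Let $\nu$ be any base distribution as in Section~\ref{sec:setting}. Assume \A{a:score}--\A{a:lip} and $\vm<\infty$, and set
\[
R=dh+dh^2\Lm+\kappa^2h^2\vm^2,\qquad
D=\int_0^{T/\kappa}\big(\FI(\hat\mu_{t_-})-\FI(\hat\mu_t)\big)\,\md t .
\]
Then
\begin{align}
\kl(\PP\,\|\,\QQ)&\le2\kappa\Act+\frac{9R}{\kappa}\int_0^TL_t^2\,\md t+D+\esc^2\label{eq:fine}\\
&\le3\kappa\Act+\frac{11R}{\kappa}\,T\Lm^2+\esc^2.\label{eq:coarse}
\end{align}
\end{proposition}

Inserting Lemmas~\ref{lem:fisher} and~\ref{lem:action} into \eqref{eq:fine} yields the main theorem. To express it in terms of $M$ we take $h\lesssim1/(M\kappa)$, as the original proof does. The uniform grid is an example.

\begin{theorem}\label{thm:main}
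Under \A{a:score}--\A{a:schedule}, for any grid with $h\lesssim1/(M\kappa)$,
\begin{align*}
\kl(\PP\,\|\,\QQ)\lesssim{}&\Big(1+\frac{\Lm^2}{M^2\kappa^4}\Big)\kappa\,(M_2+d)
+\frac{d}{M\kappa^2}\Big(1+\frac{\Lm}{M\kappa}\Big)\int_0^TL_t^2\,\md t+\esc^2\\
&+\kappa d\Lambda .
\end{align*}
\end{theorem}

The first line is the bound of \citet[Theorem~3.4]{cad2025}, and the second line vanishes under \A{a:schedule}(ii). The number of steps can be read off directly from \eqref{eq:coarse}.

\begin{corollary}\label{cor:steps}
Assume \A{a:score}--\A{a:schedule}, and let $m=M_2\vee d(1+\Lambda)$ and $\varepsilon\in(0,1)$. Run DALMC with $\kappa=\varepsilon^2/m$ and
\[
M=\big\lceil d\,m^2\Lm^2/\varepsilon^6\big\rceil
\]
equal steps. If $\esc\lesssim\varepsilon$, then $\kl(\pid\,\|\,q_\theta)\le\kl(\PP\,\|\,\QQ)\lesssim\varepsilon^2$.
\end{corollary}

Both results are proved in Appendix~\ref{app:main}.

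\subsection{Necessity of the Logarithmic Term}

Under \A{a:schedule}(i), no choice of reference process removes the term $\kappa d\Lambda$. This is already so for Gaussian data and the Ornstein--Uhlenbeck schedule.

\begin{proposition}\label{prop:lower}
Let $T=\sigma=1$, $\lambda_t=e^{2(t-1)}$ and $\pid=\mathcal N(0,\delta I)$ with $0<\delta\le1/2$, and use exact scores. Then \A{a:score}--\A{a:lip} and \A{a:schedule}\textup{(i)} hold with $\esc=0$, $M_2\le d$, $\Lm=1/\delta$ and $C_\lambda=2$. For every grid and every path measure $\PP'$ with marginals $(\hat\mu_t)_t$,
\[
\kl(\PP'\,\|\,\QQ)\ge\frac{\kappa d}{16e^2}\,\log\frac{\Lm}{2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. In this example, the first line of the bound in Theorem~\ref{thm:main} tends to $\kappa(M_2+d)\le2\kappa d$ as $M\to\infty$. Since $\delta$ may be arbitrarily small, that line alone cannot bound the divergence with a constant independent of $\pid$. The discrepancy comes from the action estimate of \citet[Lemma~3.3]{cad2025}, which omits the logarithm in case (i). The example concerns the divergence on path space. We make no claim that the logarithm is needed for the final marginal alone.

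\section{Heavy-Tailed Diffusion Paths}\label{sec:heavy}

Proposition~\ref{prop:general} needs no convolution identity linking $\mu_u$ to $\mu_t$. It therefore covers base distributions such as Student's $t$, whose family is not closed under convolution.

\begin{theorem}\label{thm:heavy}
Let $\nu$ be any centred law with a finite second moment, and put $m=M_2\vee\E\|Z\|^2\vee d$. Under \A{a:score}--\A{a:lip} and \A{a:schedule}\textup{(ii)}, for any grid with $h\lesssim1/(M\kappa)$,
\[
\kl(\PP\,\|\,\QQ)\lesssim\Big(1+\frac{\Lm^2}{M^2\kappa^2}\Big)\kappa m
+\frac{d\Lm^2}{M\kappa^2}\Big(1+\frac{\Lm}{M\kappa}\Big)+\esc^2 .
\]
Moreover, the conclusion of Corollary~\ref{cor:steps} holds with this value of $m$.
\end{theorem}

See Appendix~\ref{app:heavy} for the proof. For $\nu=t(0,\sigma^2I,\alpha)$ we have $\E\|Z\|^2=\sigma^2d\alpha/(\alpha-2)$. For fixed $\alpha>2$ we thus recover the complexity $\mathcal O(d(M_2\vee d)^2\Lm^2/\varepsilon^6)$ of \citet[Theorem~4.3]{cad2025}, without their hypothesis on ratios of the schedule. Their KL bound in this setting is written with $\int_0^TL_t^2\,\md t$, whereas ours uses $\Lm^2$.

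\section{Related Work}\label{sec:related}

\paragraph{Annealed Langevin dynamics.}
The comparison with a reference diffusion through Girsanov's theorem, and the role of the action, are due to \citet{guo2025}. We keep that framework, together with the usual estimate for the increments of the reference process. Their discretisation concerns a geometric path, whose score depends explicitly on time. Their Example~1 also contains a logarithmic upper bound for the action of a heat flow, of the same kind as the term $d\Lambda$. The statement proved here is that of \citet{cad2025}, and \citet{cattiaux2025} study the construction and bias of the continuous-time dynamics. More recently, \citet{habring2026} and \citet{nitanda2026} have treated general paths, for the KL divergence with its arguments in the opposite order. Both assume pointwise regularity in time, of the potential and of the score respectively. Lemma~\ref{lem:key} makes such an assumption unnecessary for the bound considered here.

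\paragraph{Perturbation of scores.}
For diffusion models, \citet{lee2022} control the change of the score in time by a pointwise estimate. \citet{chen2023} reduce it to a spatial error by writing one score as a conditional expectation of another. Both arguments use the Gaussian transition kernel between the two laws. Bounds on score differences by transport distances have appeared in other contexts: after Ornstein--Uhlenbeck smoothing in \citet{chewi2026}, and within a particular class of densities in \citet[Lemma~53]{learning2026}.

\paragraph{Score matching and Fisher information.}
The two identities behind Lemma~\ref{lem:key} are those of score matching \citep{hyvarinen2005} and denoising score matching \citep{vincent2011}. What we add is to apply them to two coupled laws with shared noise, whose variance is the step size. The first half of the proof of Lemma~\ref{lem:fisher} is the classical inequality of \citet{stam1959} and \citet{blachman1965}, and Lemma~\ref{lem:action} uses Tweedie's formula.

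\section{Conclusions}

The error of freezing the score in time is controlled by the spatial Lipschitz constant and the speed of the path, and one integration by parts formula is enough to see this. The resulting proof of the DALMC error bound includes schedules that start exactly at the base distribution. It also identifies the logarithmic term needed for schedules of Ornstein--Uhlenbeck type, and it gives the Gaussian and heavy-tailed complexity estimates by the same calculation.

\appendix

\section{Background}\label{app:background}

\paragraph{Processes with prescribed marginals.}
We use the superposition principle \citep[Theorem~2.5]{trevisan2016} in the following form. Let $(p_t)$ be a weakly continuous curve of probability measures on a compact time interval. Suppose that $\partial_tp_t=-\dv(p_tf_t)+c\Delta p_t$ in the sense of distributions, where $c\ge0$ is constant and $f$ is Borel with $\iint\|f_t\|\,\md p_t\,\md t<\infty$. Then $\md Y_t=f_t(Y_t)\,\md t+\sqrt{2c}\,\md B_t$ has a weak solution with $Y_t\sim p_t$ for every $t$.

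By the continuity equation, $\hat\mu_t$ solves this equation with $f_t=c\nabla\log\hat\mu_t+\kappa v_{\kappa t}$. The integrability condition holds when $\vm<\infty$, by \eqref{eq:basic} below. Taking $c=1$ gives the reference process \eqref{eq:ref}. Taking $c=0$ gives a process with $U_t\sim\hat\mu_t$ and $\dot U_t=\kappa v_{\kappa t}(U_t)$. By the Cauchy--Schwarz inequality, it satisfies
\begin{equation}\label{eq:coupling}
\E\|U_t-U_{t_l}\|^2\le w_l^2:=h\kappa^2\int_{t_l}^{t_{l+1}}\|v_{\kappa r}\|_{L^2(\hat\mu_r)}^2\,\md r,
\qquad t\in[t_l,t_{l+1}].
\end{equation}
Note that $w_l\le\kappa h\vm$ and $\sum_lw_l^2=h\kappa\Act$.

\paragraph{Girsanov's theorem.}
Let $\PP'$ be a law on $C([0,T/\kappa];\R^d)$ with initial marginal $\hat\mu_0$. Then $\kl(\PP'\|\QQ)$ is finite if and only if, under $\PP'$, the canonical process solves
\[
\md Y_t=\big(s_\theta(Y_{t_-},t_-)+\beta_t\big)\,\md t+\sqrt2\,\md B_t
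\]
for some $\beta$, progressively measurable in the canonical filtration, with $\E\int\|\beta_t\|^2\,\md t<\infty$. In that case
\begin{equation}\label{eq:girsanov}
\kl(\PP'\,\|\,\QQ)=\frac14\int_0^{T/\kappa}\E\|\beta_t\|^2\,\md t .
\end{equation}
See \citet[Chapter~7]{liptser2001} and \citet{leonard2012}. The uniqueness in law of \eqref{eq:alg} required there is immediate, since the equation is solved explicitly step by step.

\paragraph{Integration by parts.}
If $p$ is regular, $U\sim p$ and $f:\R^d\to\R^d$ is Lipschitz, then
\begin{equation}\label{eq:ibp}
\E\langle f(U),s_p(U)\rangle=-\E\dv f(U).
\end{equation}
Indeed, $f$ and $s_p$ grow at most linearly, so the locally Lipschitz field $pf$ and its divergence $p\,(\dv f+\langle f,s_p\rangle)$ are both integrable. Testing against cut-off functions shows that this divergence has integral zero. If $s_p$ is $L$-Lipschitz, the choices $f=s_p$ and $f(x)=x$, the latter followed by Cauchy--Schwarz, give
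\begin{equation}\label{eq:basic}
\FI(p)\le dL,\qquad d^2\le\FI(p)\,\E\|U\|^2 .
\end{equation}

\section{Proofs of Section~\ref{sec:gauss}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Put $F=s_p(V+\eta)$ and $G=s_p(U+\eta)$. The score of the law of $\eta$ is $x\mapsto-x/h$. Applying \eqref{eq:ibp} in $V$ with $\eta$ fixed, and then in $\eta$ with $V$ fixed, gives
\[
\E\langle F,s_q(V)\rangle=-\E(\dv s_p)(V+\eta)=-\E\langle F,\eta/h\rangle .
\]
In the same way, $\E\langle G,s_p(U)+\eta/h\rangle=0$. Therefore
\[
\E\langle F,s_p(U)-s_q(V)\rangle=\E\langle F-G,\,s_p(U)+\eta/h\rangle\le Lw\sqrt{dL+d/h},
\]
by Cauchy--Schwarz, the independence of $U$ and $\eta$, and \eqref{eq:basic}. Expanding the squares,
\begin{align*}
\E\|F-s_q(V)\|^2&=\FI(q)-\FI(p)+\E\|F-s_p(U)\|^2+2\,\E\langle F,s_p(U)-s_q(V)\rangle\\
&\le\FI(q)-\FI(p)+L^2(w^2+dh)+2Lw\sqrt{dL+d/h}.
\end{align*}
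The last term is at most $w^2/h^2+h^2L^2(dL+d/h)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}

\begin{proof}
If $\lambda_t=0$ then $\mu_u=\mu_t$. Otherwise let $\rho=\lambda_u/\lambda_t$, take $Z'\sim\nu$ independent of $X_t$, and set
\[
W=\sqrt\rho\,X_t+\sqrt{1-\rho}\,Z'\sim\mu_u,\qquad
S=\sqrt\rho\,s_{\mu_t}(X_t)-\sqrt{1-\rho}\,Z'/\sigma^2 .
\]
Applying \eqref{eq:ibp} in $X_t$ and in $Z'$ gives $\E\langle s_{\mu_u}(W),S\rangle=-\E\dv s_{\mu_u}(W)=\FI(\mu_u)$. By Cauchy--Schwarz, $\FI(\mu_u)\le\E\|S\|^2=\rho\,\FI(\mu_t)+(1-\rho)d/\sigma^2$, that is,
\[
\FI(\mu_u)-\FI(\mu_t)\le(1-\rho)\big(d/\sigma^2-\FI(\mu_t)\big).
\]
By \eqref{eq:basic}, $d^2\le\FI(\mu_t)(\lambda_tM_2+\sigma^2d)\le dL_t\lambda_tM_2+\sigma^2d\,\FI(\mu_t)$. Hence $d/\sigma^2-\FI(\mu_t)\le\lambda_tL_tM_2/\sigma^2$, and $(1-\rho)\lambda_t=\lambda_t-\lambda_u$ gives the claim.
\end{proof}

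\subsection{Proof of Lemma~\ref{lem:action}}\label{app:action}

\begin{proof}
Under (ii), we have $\dot a_t^2+\dot b_t^2=\dot\lambda_t^2/(4\lambda_t(1-\lambda_t))\le C_\lambda^2/4$ almost everywhere on $\{0<\lambda_t<1\}$, and $\dot a_t=\dot b_t=0$ almost everywhere else. Since $Z$ is centred and independent of $X$, Jensen's inequality gives
\begin{equation}\label{eq:speed}
\|v_t\|_{L^2(\mu_t)}^2\le\dot a_t^2M_2+\dot b_t^2\,\E\|Z\|^2\le\tfrac14C_\lambda^2\big(M_2+\E\|Z\|^2\big),
\end{equation}
which proves both claims.

Under (i), we have $\dot a_t\le C_\lambda/2$ and $\dot\lambda_t\le C_\lambda$. For Lipschitz $f$, applying \eqref{eq:ibp} in $Z$ and then to $\mu_t$ gives
\[
\E\langle f(X_t),Z\rangle=\sigma^2b_t\,\E\dv f(X_t)=-\sigma^2b_t\,\E\langle f(X_t),s_{\mu_t}(X_t)\rangle .
\]
This is Tweedie's formula $\E[Z|X_t]=-\sigma^2b_ts_{\mu_t}(X_t)$. As $b_t\dot b_t=-\dot\lambda_t/2$, it shows that
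\[
v_t(X_t)=\dot a_t\,\E[X|X_t]+\tfrac12\sigma^2\dot\lambda_t\,s_{\mu_t}(X_t),
\qquad\text{so}\qquad
\|v_t\|_{L^2(\mu_t)}^2\lesssim M_2+\dot\lambda_t\,\FI(\mu_t).
\]
The bound on $\vm$ follows from $\FI(\mu_t)\le d\Lm$. Tweedie's formula and Jensen's inequality also give $\sigma^2(1-\lambda_t)\FI(\mu_t)\le d$. The bound on $\Act$ then follows from
\[
\int_0^T\dot\lambda_t\,\FI(\mu_t)\,\md t\le\frac d{\sigma^2}\int_0^1\min\Big\{\sigma^2\Lm,\frac1{1-\lambda}\Big\}\,\md\lambda\le\frac d{\sigma^2}(1+\Lambda).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

\begin{proof}
Write $g_t=\nabla\log\hat\mu_t$. Let $Y\sim\PP$, and let $\eta\sim\mathcal N(0,hI)$ be independent of $Y$. Fix $t\in[t_l,t_{l+1})$ and put $u=t_l$. The difference between the drifts of \eqref{eq:ref} and \eqref{eq:alg} is
\[
\beta_t=\underbrace{\kappa v_{\kappa t}(Y_t)}_{e_1}
+\underbrace{g_t(Y_t)-g_t(Y_u+\eta)}_{e_2}
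+\underbrace{g_t(Y_u+\eta)-g_u(Y_u)}_{e_3}
+\underbrace{g_u(Y_u)-s_\theta(Y_u,u)}_{e_4},
\]
and $\frac14\|\beta_t\|^2\le\sum_i\|e_i\|^2$. Over $[0,T/\kappa]$, the term $\E\|e_1\|^2$ integrates to $\kappa\Act$, and $\E\|e_4\|^2$ integrates to at most $\esc^2$ by \A{a:score}.

By \eqref{eq:ref}, the increment $Y_t-Y_u$ is the sum of a score term, a velocity term and a Brownian term. By Minkowski's inequality and \eqref{eq:basic}, their $L^2$ norms are at most $h\sqrt{d\Lm}$, $\kappa h\vm$ and $\sqrt{2dh}$. Hence $\E\|Y_t-Y_u\|^2\le6R$, and
\[
\E\|e_2\|^2\le L_{\kappa t}^2(6R+dh)\le7RL_{\kappa t}^2 .
\]

The quantity $\E\|e_3\|^2$ depends on $Y$ only through the law $\hat\mu_u$ of $Y_u$. We may therefore bound it by Lemma~\ref{lem:key} with $p=\hat\mu_t$, $q=\hat\mu_u$ and the coupling \eqref{eq:coupling}:
\[
\E\|e_3\|^2\le\FI(\hat\mu_u)-\FI(\hat\mu_t)+w_l^2/h^2+2RL_{\kappa t}^2 .
\]
Now integrate in $t$. Since $\sum_lh_lw_l^2/h^2\le\kappa\Act$ and $\int_0^{T/\kappa}L_{\kappa t}^2\,\md t=\kappa^{-1}\int_0^TL_t^2\,\md t$, formula \eqref{eq:girsanov} gives \eqref{eq:fine}.

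Finally, apply Lemma~\ref{lem:key} with $p$ and $q$ exchanged. Its left-hand side is non-negative, so $\FI(\hat\mu_u)-\FI(\hat\mu_t)\le w_l^2/h^2+2R\Lm^2$. Thus $D\le\kappa\Act+2RT\Lm^2/\kappa$, which gives \eqref{eq:coarse}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:steps}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the terms of \eqref{eq:fine}. By Lemma~\ref{lem:action} and $\kappa<1$, we have $\kappa\Act\lesssim\kappa(M_2+d)+\kappa d\Lambda$ and $R\lesssim dh(1+h\Lm)+h^2(M_2+d)$. By Lemma~\ref{lem:fisher} and telescoping,
\[
D\le\frac{\Lm M_2}{\sigma^2}\sum_lh_l\big(\lambda_{\kappa t_{l+1}}-\lambda_{\kappa t_l}\big)
\le\frac{h\Lm M_2}{\sigma^2}\lesssim\Big(\kappa+\frac{h^2\Lm^2}{\kappa}\Big)M_2 .
\]
Therefore, on any grid,
\[
\kl(\PP\,\|\,\QQ)\lesssim\Big(1+\frac{h^2\Lm^2}{\kappa^2}\Big)\kappa(M_2+d)
+\frac{dh}{\kappa}(1+h\Lm)\int_0^TL_t^2\,\md t+\esc^2+\kappa d\Lambda .
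\]
Substituting $h\lesssim1/(M\kappa)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
Lemma~\ref{lem:action} gives $\Act\lesssim m$ and $\vm^2\lesssim m+d\Lm$. We have $h=T/(M\kappa)$ and $M\ge d\Lm^2/(\kappa\varepsilon)^2$. In particular $M\ge\sqrt M\ge\Lm/\kappa$, so $h\Lm\le T$. Also $\kappa^2hm=T\varepsilon^2/M\le T$. Hence $R\lesssim dh$, and \eqref{eq:coarse} gives
\[
\kl(\PP\,\|\,\QQ)\lesssim\kappa m+\frac{d\Lm^2}{M\kappa^2}+\esc^2\lesssim\varepsilon^2 .
\]
The endpoint laws of $\PP$ and $\QQ$ are $\pid$ and $q_\theta$, so the remaining claim is the data processing inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Here $\hat\mu_t=\mathcal N(0,\gamma_tI)$ with $\gamma_t=1-(1-\delta)\lambda_{\kappa t}$, and its score is $x\mapsto-x/\gamma_t$. The variance decreases from $\gamma_0\ge1/2$ to $\gamma_{1/\kappa}=\delta$, with $-\dot\gamma_t\ge\kappa e^{-2}$. The assumptions therefore hold with the stated constants.

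We may suppose that $\kl(\PP'\|\QQ)$ is finite. Under $\PP'$ we then have $\md Y_t=(\beta_t-Y_{t_-}/\gamma_{t_-})\,\md t+\sqrt2\,\md B_t$, with $\beta$ as in \eqref{eq:girsanov}. Apply It\^o's formula to $\|Y_t\|^2$, whose expectation is $\gamma_td$. The stochastic integral is a martingale because this expectation is bounded. For almost every $t$ we obtain
\[
\dot\gamma_t\,d=2d-\frac{2\,\E\langle Y_t,Y_{t_-}\rangle}{\gamma_{t_-}}+2\,\E\langle Y_t,\beta_t\rangle
\ge-2\sqrt{\gamma_t\,d\;\E\|\beta_t\|^2},
\]
where we used $\E\langle Y_t,Y_{t_-}\rangle\le d\sqrt{\gamma_t\gamma_{t_-}}\le\gamma_{t_-}d$. Since $\dot\gamma_t<0$, it follows that
\[
\E\|\beta_t\|^2\ge\frac d4\cdot\frac{\dot\gamma_t^2}{\gamma_t}\ge\frac{\kappa d}{4e^2}\cdot\frac{-\dot\gamma_t}{\gamma_t}.
\]
By \eqref{eq:girsanov}, $\kl(\PP'\|\QQ)\ge\frac{\kappa d}{16e^2}\log(\gamma_0/\delta)$, and $\gamma_0/\delta\ge\Lm/2$.
\end{proof}

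\section{Proofs of Section~\ref{sec:heavy}}\label{app:heavy}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Inequality \eqref{eq:speed} holds for any centred base distribution, so $\Act\le T\vm^2\lesssim m$. Hence $R\lesssim dh(1+h\Lm)+\kappa^2h^2m$. Substituting this and $h\lesssim1/(M\kappa)$ into \eqref{eq:coarse} gives the KL bound. The proof of Corollary~\ref{cor:steps} uses only \eqref{eq:coarse}, $\Act\lesssim m$ and $\vm^2\lesssim m+d\Lm$, so it applies unchanged.
\end{proof}

\end{document}
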